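# Busemann Functions in the Fisher–Rao and Kalman–Wasserstein Spaces: Rays, Closed Forms, and Slicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Busemann functions play the role of linear features on curved spaces, and they were recently computed on the Wasserstein space. We determine them in two affine-invariant geometries: Gaussians with the Fisher–Rao metric, and general distributions with the Kalman–Wasserstein metric. In these spaces there is no explicit distance to expand at infinity. We first prove a sharp spectral condition for geodesic rays, which favors contracting covariances where the Wasserstein condition requires expanding ones. We then express every Busemann function, in every dimension, as an infimum of explicit log-determinants over skew-symmetric matrices. This infimum has an analytic closed form when the geodesic contracts at a single rate, and otherwise it is not even differentiable. Kalman–Wasserstein rays turn out to be affine deformations, whose Busemann functions depend only on the mean and covariance. The closed forms give sliced distances between Gaussian mixtures, and they recover the Fisher–Rao distance up to a dimension-free factor.

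## 1 INTRODUCTION

A Busemann function measures the distance to a point at infinity along a geodesic ray. In Euclidean space it is affine, and on other spaces it substitutes for a linear projection. It has been used in this way for dimension reduction (Chami et al., 2021), classification (Fan et al., 2023) and sliced optimal transport (Bonet et al., 2025). These works concern Hadamard manifolds, on which all geodesics are rays.

Bonet et al. (2026) carried this program to the Wasserstein space. They showed that a Brenier map generates a ray exactly when its potential is 1-convex, and that evaluating a Busemann function is a transport problem. They also obtained a closed form for Gaussians, which they used for slicing. Their arguments rely on particles moving in straight lines and, for Gaussians, on expanding the Bures–Wasserstein formula at infinity.

When the choice of affine coordinates should be irrelevant, the standard geometry on Gaussians is the Fisher–Rao one (Skovgaard, 1984). Its transport counterpart is the Kalman–Wasserstein metric, which underlies ensemble Kalman samplers (Garbuno-Inigo et al., 2020; Burger et al., 2025). Both ingredients of the Wasserstein argument are lost here. Particles no longer move along straight lines at constant speed, and the distance is explicit only in special cases (Pinele et al., 2020; Nielsen, 2023). The Hadamard theory does not apply either, since the curvature takes both signs in dimension at least two.

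The Fisher–Rao geodesic equation was solved by Eriksen (1987) and Calvo and Oller (1991). Kobayashi (2023), building on computations of Inoue, explained the solution by a Riemannian submersion from a symmetric space. This submersion is our main tool. These results describe geodesics without deciding which ones minimize length for all time. The closest study of the geometry at infinity is by Globke and Quiroga-Barranco (2021), who compare it with the different, symmetric metric of Lovrić et al. (2000).

**Contributions.** We determine, in every dimension, the covariance velocities that generate a ray whatever the mean velocity. We also classify geodesic lines and show that every geodesic eventually becomes a ray. Our main result is a formula for all Fisher–Rao Busemann functions, with an exact dichotomy between analytic closed forms and non-differentiability. We then identify the rays and Busemann functions of the whole Kalman–Wasserstein space, and we apply the closed forms to slicing. All proofs are in the supplementary materials.

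## 2 FISHER–RAO SPACE

In this section we fix the normalization, recall the geodesics, and study when they are rays.

### 2.1 Fisher–Rao Distance

Let $\mathcal N_d=\mathbb R^d\times S_d^{++}$ be the set of means and positive definite covariances. Let $D$ be the distance induced by

$$ds^2=dm^T\Sigma^{-1}dm+\tfrac14\mathrm{Tr}\big((\Sigma^{-1}d\Sigma)^2\big).\tag{1}$$

The Fisher–Rao distance between $\mathcal N(m_0,\Sigma_0)$ and $\mathcal N(m_1,\Sigma_1)$ equals $\sqrt2\,D\big((m_0/\sqrt2,\Sigma_0),(m_1/\sqrt2,\Sigma_1)\big)$, so every statement below transfers by rescaling. The space $\mathcal N_1$ is the hyperbolic plane. Invertible affine maps of $\mathbb R^d$ act transitively by isometries. Hence $\mathcal N_d$ is complete, and it suffices to consider geodesics starting from $o=(0,I)$.

**Riemannian Structure.** For $v\in\mathbb R^d$ and symmetric $S$, let $\gamma_{v,S}(t)=(m_t,\Sigma_t)$ be the geodesic from $o$ with $\dot m_0=v$ and $\dot\Sigma_0=2S$. Put $\Lambda=(S^2+vv^T)^{1/2}$. The speed is $\|\Lambda\|_F$, and (Calvo and Oller, 1991)

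$$R_t=\cosh(t\Lambda)-S\,\frac{\sinh(t\Lambda)}{\Lambda},\qquad \Sigma_t=(R_tR_t^T)^{-1},\qquad m_t=R_t^{-T}\,\frac{\sinh(t\Lambda)}{\Lambda}\,v.\tag{2}$$

The long-time behavior is governed by

$$C=\Lambda-S\succeq0,\qquad E=\mathrm{range}(C),\qquad c=C^+v,$$

where $C^+$ is the pseudo-inverse. By Lemma 1 in Appendix A, $\Lambda$ preserves $E$, the mean converges to $c$, and the covariance collapses on $E$ while it equals $e^{2t\Lambda}$ on $E^\perp$. We call the eigenvalues of $\Lambda$ on $E$ the *contraction rates*. They are positive.

### 2.2 Geodesic Rays on $(\mathcal N_d,D)$

A geodesic is a *ray* if it minimizes length on every interval of $[0,\infty)$, and a *line* if it does so on every interval of $\mathbb R$. Constant geodesics count as both. Call an eigenvalue of $S$ *active* if its eigenspace is not orthogonal to $v$.

**Proposition 1.** *If $s+s'\le0$ for all distinct active eigenvalues $s,s'$, then $\gamma_{v,S}$ is a ray. Moreover, for a given $S$, the geodesic $\gamma_{v,S}$ is a ray for every $v$ if and only if $s+s'\le0$ for all eigenvalues $s\ne s'$ of $S$.*

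In particular, $\dot\Sigma_0\preceq0$ always gives a ray. A Wasserstein geodesic between Gaussians that starts from $\mathcal N(0,I)$ is a ray exactly when $\dot\Sigma_0\succeq0$ (Bonet et al., 2026), so the sign is reversed. A further difference is that every Fisher–Rao geodesic becomes a ray after an explicit time.

**Corollary 1.** *The geodesic $t\mapsto\gamma_{v,S}(t_0+t)$ is a ray as soon as $\|e^{-t_0\Lambda}c\|\le1$. This holds for all large $t_0$.*

Wasserstein lines are translations (Kloeckner, 2010). The counterpart is as follows.

**Proposition 2.** *The geodesic $\gamma_{v,S}$ is a line if and only if $v=0$ or $v$ is an eigenvector of $S$.*

The "if" part corresponds to a case where the distance is known (Pinele et al., 2020). The converse says that no other geodesic is globally minimizing.

Corollary 2 below gives an exact variational test for a given pair $(v,S)$ to generate a ray. Unlike in the Wasserstein case, it cannot be replaced by finitely many polynomial or Loewner inequalities.

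**Proposition 3.** *For $d\ge2$, the set of $(v,S)$ for which $\gamma_{v,S}$ is a ray is not semialgebraic.*

## 3 BUSEMANN FUNCTION

For a unit-speed geodesic $\gamma$, the Busemann function is the non-increasing limit

$$B^\gamma(p)=\lim_{t\to\infty}D\big(p,\gamma(t)\big)-t.$$

By Corollary 1, it is finite and 1-Lipschitz even when $\gamma$ is not a ray. We first compute it in general, then identify the closed forms, and finally leave the Gaussian family.

### 3.1 Busemann on the Fisher–Rao Space

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Lambda$, and set $\lambda_{d+1}=0$. Choose corresponding orthonormal eigenvectors $q_k$, each lying in $E$ or in $E^\perp$. Put $u_k=Cq_k/(2\lambda_k)$ if $q_k\in E$, and $u_k=0$ otherwise. Define

$$\Psi_\lambda(y_1,\dots,y_d)=\sum_{k=1}^d(\lambda_k-\lambda_{k+1})\log\|y_1\wedge\dots\wedge y_k\|,$$

where $\|y_1\wedge\dots\wedge y_k\|^2$ is the Gram determinant. Terms with coefficient zero are omitted.

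**Proposition 4.** *Let $\gamma=\gamma_{v,S}$ have unit speed. Then*

$$B^\gamma(m,\Sigma)=\inf_{Z^T=-Z}\Psi_\lambda(y_1,\dots,y_d),\tag{3}$$

*where*

$$y_k=\begin{cases}\Sigma^{-1/2}\big(\Sigma+(m-c)(m-c)^T+Z\big)u_k&\text{if }q_k\in E,\\ \Sigma^{-1/2}q_k&\text{if }q_k\in E^\perp.\end{cases}$$

The skew-symmetric matrix $Z$ takes the place of the coupling in the Wasserstein formula.

**Corollary 2.** *The geodesic $\gamma_{v,S}$ is a ray if and only if $\Psi_\lambda(q_1+Zu_1,\dots,q_d+Zu_d)\ge0$ for every skew-symmetric $Z$.*

**Corollary 3.** *Up to an affine change of coordinates, $B^\gamma$ is the Busemann function of the line $\gamma_0(t)=\big(0,\mathrm{diag}(e^{2\epsilon_k\lambda_kt})\big)$, where $\epsilon_k=-1$ if $q_k\in E$ and $\epsilon_k=1$ otherwise.*

### 3.2 Closed Forms of the Busemann Function

Let $U$ have as columns the $u_k$ with $q_k\in E$. Let $w_1,\dots,w_n$ be the $q_k$ lying in $E^\perp$, with eigenvalues $\rho_1\ge\dots\ge\rho_n$. Set $\rho_{n+1}=0$ and $W_j=[w_1\cdots w_j]$.

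**Proposition 5.** *Let $\gamma=\gamma_{v,S}$ have unit speed.*

*(i) Suppose all contraction rates equal $\lambda_*$. Then, with $\delta=m-c$,*

$$\begin{aligned}B^\gamma(m,\Sigma)={}&\lambda_*\Big[\tfrac12\log\det(U^T\Sigma U)+\log\big(1+\delta^TU(U^T\Sigma U)^{-1}U^T\delta\big)\Big]\\&+\tfrac12\sum_{j=1}^n(\rho_j-\rho_{j+1})\log\det(W_j^T\Sigma^{-1}W_j).\end{aligned}\tag{4}$$

*The first line is absent when $E=\{0\}$.*

*(ii) If there are two distinct contraction rates, then $B^\gamma$ fails to be differentiable at some point.*

The first line of (4) combines the entropy of the marginal on $E$ with a Mahalanobis distance to $c$. The second is a classical Busemann function on positive definite matrices (Fletcher et al., 2011), evaluated at the conditional covariance on $E^\perp$.

Case (ii) is the generic one for $d\ge2$. It has no counterpart on Hadamard manifolds, or in the Bures–Wasserstein formula on nondegenerate Gaussians. When $d=2$, the infimum (3) can still be evaluated by solving a cubic, see (11).

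### 3.3 Busemann on the Kalman–Wasserstein Space

For $\mu\in\mathcal P_2(\mathbb R^d)$ with invertible covariance, let $\Xi(\mu)=(m(\mu),\Sigma(\mu))\in\mathcal N_d$. The Kalman–Wasserstein, or covariance-modulated, distance is

$$K(\mu_0,\mu_1)^2=\inf\Big\{\int_0^1\!\!\int V_t^T\,\Sigma(\mu_t)^{-1}V_t\,d\mu_t\,dt\ :\ \partial_t\mu_t+\nabla\!\cdot(\mu_tV_t)=0\Big\}.$$

It is $\sqrt2$ times the distance of Burger et al. (2025). Since it is affine-invariant, we may normalize the starting point.

**Proposition 6.** *Let $\Xi(\mu_0)=o$. The unit-speed $K$-rays starting from $\mu_0$ are exactly the curves*

$$\mu_t=\big(x\mapsto m_t+R_t^{-T}x\big)_\#\mu_0,\tag{5}$$

*where $m_t,R_t$ are given by (2) for a unit-speed ray $\gamma$ of $\mathcal N_d$. The Busemann function of (5) is $B^\mu(\nu)=B^\gamma(\Xi(\nu))$.*

Thus the infinite-dimensional family of 1-convex potentials is replaced by a finite-dimensional one. Replacing $\nu$ by the Gaussian with the same moments, which Bonet et al. (2026) use as an approximation, leaves Busemann functions unchanged in this geometry.

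## 4 SLICING GAUSSIAN MIXTURES

Let $\mathcal B$ be the family of functions (4) composed with affine isometries, with the topology of locally uniform convergence. Each of them can be evaluated in $O(d^3)$ operations. For $\theta\in S^{d-1}$ and $a\in\mathbb R$, the family contains

$$B_{\theta,a}(m,\Sigma)=\log\frac{\theta^T\Sigma\theta+(\theta^Tm-a)^2}{\sqrt{\theta^T\Sigma\theta}}.$$

We view mixtures as measures $\mathbb P,\mathbb Q\in\mathcal P_2(\mathcal N_d)$, and follow the slicing construction of Bonet et al. (2025, 2026). For a Borel probability measure $\sigma$ on $\mathcal B$, define

$$\mathrm{SB}(\mathbb P,\mathbb Q)^2=\int \mathrm W_2^2(B_\#\mathbb P,B_\#\mathbb Q)\,d\sigma(B),\qquad \mathrm{MB}(\mathbb P,\mathbb Q)=\sup_{B\in\mathcal B}\mathrm W_2(B_\#\mathbb P,B_\#\mathbb Q).$$

The second quantity is affine-invariant. Let $\mathrm W_D$ be the 2-Wasserstein distance with ground metric $D$.

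**Proposition 7.** *Both quantities are pseudo-distances, and $\mathrm{SB}\le\mathrm{MB}\le\mathrm W_D$. In every dimension,*

$$\frac{D(p,q)}{2+\sqrt2}\le\mathrm{MB}(\delta_p,\delta_q)\le D(p,q).$$

*Suppose that $\sigma$ dominates a positive multiple of the law of $B_{\theta,a}$, where $(\theta,a)$ has a density on $S^{d-1}\times\mathbb R$. Then both are distances on mixtures with at most countably many components.*

## 5 CONCLUSION

We computed the Busemann functions of the Gaussian Fisher–Rao space and of the Kalman–Wasserstein space, characterized their rays, and determined exactly which Busemann functions are smooth. Two questions are left open. The problem (3) is non-convex when there are several contraction rates, and we give no efficient algorithm for it in general dimension. We have also proved that slicing separates only countable mixtures.

## References

- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
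- C. Bonet, L. Drumetz, N. Courty. Sliced-Wasserstein distances and flows on Cartan–Hadamard manifolds. *JMLR* 26, 2025.
- C. Bonet, E. Cazelles, L. Drumetz, N. Courty. Busemann functions in the Wasserstein space: existence, closed-forms, and applications to slicing. *AISTATS*, 2026. arXiv:2510.04579.
- M. Bridson, A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
- M. Burger, M. Erbar, F. Hoffmann, D. Matthes, A. Schlichting. Covariance-modulated optimal transport and gradient flows. *Arch. Ration. Mech. Anal.*, 2025. arXiv:2302.07773.
- M. Calvo, J. M. Oller. An explicit solution of information geodesic equations for the multivariate normal model. *Statistics & Decisions* 9, 1991.
- I. Chami, A. Gu, D. Nguyen, C. Ré. HoroPCA: hyperbolic dimensionality reduction via horospherical projections. *ICML*, 2021.
- P. S. Eriksen. Geodesics connected with the Fisher metric on the multivariate normal manifold. *Geometrization of Statistical Theory*, 1987.
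- X. Fan, C.-H. Yang, B. Vemuri. Horospherical decision boundaries for large margin classification in hyperbolic space. *NeurIPS*, 2023.
- P. T. Fletcher, J. Moeller, J. Phillips, S. Venkatasubramanian. Horoball hulls and extents in positive definite space. *WADS*, 2011.
- A. Garbuno-Inigo, F. Hoffmann, W. Li, A. Stuart. Interacting Langevin diffusions: gradient structure and ensemble Kalman sampler. *SIAM J. Appl. Dyn. Syst.* 19, 2020.
- W. Globke, R. Quiroga-Barranco. Information geometry and asymptotic geodesics on the space of normal distributions. *Information Geometry* 4, 2021.
- S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.
- B. Kloeckner. A geometric study of Wasserstein spaces: Euclidean spaces. *Ann. Sc. Norm. Super. Pisa* 9, 2010.
- S. Kobayashi. Geodesics of multivariate normal distributions and a Toda lattice type Lax pair. arXiv:2304.12575, 2023.
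- M. Lovrić, M. Min-Oo, E. Ruh. Multivariate normal distributions parametrized as a Riemannian symmetric space. *J. Multivariate Anal.* 74, 2000.
- F. Nielsen. A simple approximation method for the Fisher–Rao distance between multivariate normal distributions. *Entropy* 25, 2023.
- B. O'Neill. Submersions and geodesics. *Duke Math. J.* 34, 1967.
- J. Pinele, J. Strapasson, S. Costa. The Fisher–Rao distance between multivariate normal distributions: special cases, bounds and applications. *Entropy* 22, 2020.
- L. T. Skovgaard. A Riemannian geometry of the multivariate normal model. *Scand. J. Statist.* 11, 1984.

# Supplementary Materials

## A BACKGROUND

### A.1 A Symmetric Space above $\mathcal N_d$

We rederive the submersion of Kobayashi (2023) in coordinates suited to our computations. Equip $\mathbb R^d\times\mathbb R\times\mathbb R^d$ with the form

$$\langle(x,s,y),(x',s',y')\rangle=\tfrac12(x^Ty'+y^Tx')-ss',$$

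which has signature $(d,d+1)$. For matrices $F,F'$, write $\langle F,F'\rangle$ for the matrix of products of their columns. Let $X$ be the set of $d$-planes on which the form is positive definite.

We use the following standard facts (Helgason, 1978). The space $X$ is the symmetric space of $O(d,d+1)$, and it is a Hadamard manifold. At a plane with orthonormal frame $F$, tangent vectors are the matrices $G$ with $\langle F,G\rangle=0$, and their inner product is $-\mathrm{Tr}\langle G,G'\rangle$. With $L=(-\langle G,G\rangle)^{1/2}$, the corresponding geodesic has orthonormal frame

$$F_t=F\cosh(tL)+G\,\frac{\sinh(tL)}L,\qquad\text{and}\qquad\langle F_t,\dot F_t\rangle=0.\tag{6}$$

Consequently, two planes with orthonormal frames $F,F'$ are at distance $d_X=(\sum_kr_k^2)^{1/2}$, where the $\cosh r_k$ are the singular values of $\langle F,F'\rangle$.

A positive plane projects injectively onto the first factor. It therefore has a unique frame of the form

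$$\hat F=\begin{bmatrix}I\\ m^T\\ M\end{bmatrix},\qquad M=\Sigma+mm^T+Z,\qquad Z^T=-Z,$$

where $\Sigma=\langle\hat F,\hat F\rangle\succ0$. Thus $(m,\Sigma,Z)$ are global coordinates on $X$. Put $\omega=dZ+dm\,m^T-m\,dm^T$. Then

$$\langle d\hat F,d\hat F\rangle=-dm\,dm^T,\qquad\langle\hat F,d\hat F\rangle=\tfrac12(d\Sigma+\omega).$$

Subtracting from $d\hat F$ its component in the plane gives

$$ds_X^2=\mathrm{Tr}\,\Sigma^{-1}\big[dm\,dm^T+\tfrac14(d\Sigma+\omega)^T\Sigma^{-1}(d\Sigma+\omega)\big]=ds^2+\tfrac14\|\Sigma^{-1/2}\omega\Sigma^{-1/2}\|_F^2.$$

So forgetting $Z$ is a Riemannian submersion onto $\mathcal N_d$, with horizontal spaces $\{\omega=0\}$. Projection does not increase length, and every curve has a horizontal lift of the same length with a prescribed endpoint. Hence, for every $Z'$,

$$D(p,q)=\inf_Zd_X\big((p,Z),(q,Z')\big).\tag{7}$$

A geodesic that is horizontal at one time stays horizontal and projects to a geodesic (O'Neill, 1967). The lift $\tilde\gamma$ of $\gamma_{v,S}$ from $(o,0)$ is therefore (6) with

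$$F=\begin{bmatrix}I\\0\\I\end{bmatrix},\qquad G=\begin{bmatrix}-S\\v^T\\S\end{bmatrix},\qquad L=\Lambda.$$

The top block of $F_t$ is $R_t$, so $F_t=\hat F_tR_t$, and (2) follows. The relations $\langle F_t,\dot F_t\rangle=0$ and $\omega=0$ also give

$$\dot R_t=-\tfrac12\Sigma_t^{-1}\dot\Sigma_tR_t.\tag{8}$$

### A.2 Two Lemmas

Operator monotonicity of the square root gives $\Lambda\succeq|S|$, so $C\succeq0$. Expanding $S^2=(\Lambda-C)^2$ gives

$$\Lambda C+C\Lambda-C^2=vv^T.\tag{9}$$

**Lemma 1.** *The subspace $E$ contains $v$ and is invariant under $\Lambda$ and $S$. On $E$, the matrix $\Lambda$ is positive definite and*

$$\Lambda C^{-1}+C^{-1}\Lambda=I+cc^T.\tag{10}$$

*Moreover, $R_t^T(c-m_t)=e^{-t\Lambda}c$, and $\Sigma_t=e^{2t\Lambda}$ on $E^\perp$. As $t\to\infty$, we have $\Sigma_t|_E\to0$ and $m_t\to c$.*

*Proof.* If $Cx=0$, then (9) gives first $v^Tx=0$ and then $C\Lambda x=0$. This proves the first sentence. If $\Lambda x=0$, then $Sx=0$ and so $Cx=0$. Hence $\Lambda\succ0$ on $E$. Multiplying (9) on both sides by $C^{-1}$ gives (10).

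Since $Sc+v=\Lambda c$, formula (2) yields $R_t^T(c-m_t)=e^{-t\Lambda}c$. Finally, $R_t=e^{-t\Lambda}+C\sinh(t\Lambda)/\Lambda$. This equals $e^{-t\Lambda}$ on $E^\perp$. On $E$, the matrix $R_te^{-t\Lambda}$ tends to the invertible matrix $C\Lambda^{-1}/2$, so $R_t^{-1}\to0$ there. ∎

**Lemma 2.** *Give $S_{d-k}^{++}$ the metric $\frac14\mathrm{Tr}((\Gamma^{-1}d\Gamma)^2)$. The map $((m,\Sigma),\Gamma)\mapsto((m,0),\Sigma\oplus\Gamma)$ from the Riemannian product $\mathcal N_k\times S_{d-k}^{++}$ to $\mathcal N_d$ preserves distances. In particular, if an $S$-invariant subspace $H$ contains $v$, then $\gamma_{v,S}$ is a ray (a line) if and only if $\gamma_{v,S|_H}$ is.*

*Proof.* Write a point of $\mathcal N_d$ in blocks, and set $Q=\Sigma_{21}\Sigma_{11}^{-1}$ and $\Gamma=\Sigma_{22}-Q\Sigma_{12}$. Then (1) is the product metric in $((m_1,\Sigma_{11}),\Gamma)$ plus the nonnegative term

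$$\tfrac12\mathrm{Tr}(\Gamma^{-1}dQ\,\Sigma_{11}\,dQ^T)+(dm_2-Q\,dm_1)^T\Gamma^{-1}(dm_2-Q\,dm_1).$$

The embedding thus preserves lengths and has a 1-Lipschitz left inverse. For the last claim, a geodesic of a product minimizes exactly when both components do, and $S_{d-k}^{++}$ is Hadamard. ∎

## B PROOFS

We start with Section 3, whose formulas are used to prove the results of Section 2.

### B.1 Proofs of Section 3

#### B.1.1 Proof of Proposition 4

Let $b$ be the Busemann function of $\tilde\gamma$ in $X$. The limits defining $b$ and $B^\gamma$ are infima over $t$, so they commute with the infimum in (7). Therefore

$$B^\gamma(p)=\inf_Zb(p,Z).\tag{$*$}$$

This holds for any horizontal unit-speed geodesic, whatever its starting point. It remains to compute $b$ at a plane $(m,\Sigma,Z)$, which has orthonormal frame $\hat F\Sigma^{-1/2}$.

By (6), $F_tq_k/\cosh(\lambda_kt)$ converges to $n_k=Fq_k+Gq_k/\lambda_k$ when $\lambda_k>0$. When $\lambda_k=0$, we have $Gq_k=0$ and the limit is $n_k=Fq_k$. The $n_k$ are independent because $\langle F,n_k\rangle=q_k$. The form is nonnegative on their span, by passage to the limit, and it is negative definite on the orthogonal complement of any positive plane. Hence the vectors

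$$y_k=\Sigma^{-1/2}\langle\hat F,n_k\rangle$$

are independent.

The matrix $\Sigma^{-1/2}\langle\hat F,F_t\rangle[q_1\cdots q_d]$ thus equals $(Y+o(1))\,\mathrm{diag}(\cosh\lambda_kt)$, where $Y=[y_1\cdots y_d]$ is invertible. Its ordered singular values $\cosh r_k$ satisfy $r_k=\lambda_kt+O(1)$. Since $\sum_k\lambda_k^2=1$,

$$d_X-t=\sum_k\lambda_k(r_k-\lambda_kt)+o(1)=\sum_k(\lambda_k-\lambda_{k+1})\sum_{i\le k}(r_i-\lambda_it)+o(1).$$

The product of the $k$ largest singular values is the operator norm of the $k$-th exterior power. When $\lambda_k>\lambda_{k+1}$, the column indexed by $\{1,\dots,k\}$ dominates that power, so

$$\prod_{i\le k}\frac{\cosh r_i}{\cosh\lambda_it}\longrightarrow\|y_1\wedge\dots\wedge y_k\|.$$

All $\lambda_i$ in this product are positive, so its logarithm is $\sum_{i\le k}(r_i-\lambda_it)+o(1)$. We conclude that $b=\Psi_\lambda(y_1,\dots,y_d)$.

Vectors with $\lambda_k=0$ do not enter $\Psi_\lambda$. For the others,

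$$2\lambda_k\Sigma^{1/2}y_k=\big(\Lambda+S+M^TC-2mv^T\big)q_k.\tag{$**$}$$

If $q_k\in E^\perp$, the right side is $2\lambda_kq_k$. If $q_k\in E$, put $Z_0=\Lambda C^+-C^+\Lambda$. By (10), $(\Lambda+S)q_k=(cc^T+Z_0)Cq_k$. Also $v^Tq_k=c^TCq_k$. Thus

$$\Sigma^{1/2}y_k=\big(\Sigma+(m-c)(m-c)^T+Z'\big)u_k,\qquad Z'=Z_0-Z+cm^T-mc^T.$$

As $Z$ ranges over the skew-symmetric matrices, so does $Z'$. Now $(*)$ gives (3). ∎

#### B.1.2 Proof of Corollaries 2 and 3

Both sides of Corollary 2 are unchanged when $(v,S)$ is multiplied by a positive number, so assume unit speed. The function $D(o,\gamma(t))-t$ is non-increasing and vanishes at $0$. Hence $\gamma$ is a ray exactly when $B^\gamma(o)\ge0$. At $(o,Z)$, formula $(**)$ gives $y_k=q_k-Zu_k$, and $(*)$ proves Corollary 2.

For Corollary 3, let the $k$-th row of the invertible matrix $g$ be $u_k^T$ if $q_k\in E$, and $q_k^T$ otherwise. Then $g^Te_k=u_k$ in the first case and $gq_k=e_k$ in the second. Make the substitution

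$$(m,\Sigma,Z)\mapsto\big(g(m-c),\,g\Sigma g^T,\,gZg^T\big).$$

The Gram matrix of the $y_k$ in (3) becomes the one for $\gamma_0$, whose data are $c=0$, $q_k=e_k$, and $u_k=e_k$ at contracting indices. ∎

#### B.1.3 Proof of Proposition 5

**(i)** If $E=\{0\}$, then (3) is already (4). Otherwise put $P=\Sigma+\delta\delta^T$, and consider an index $k$ with $\lambda_k>\lambda_{k+1}$. The vectors $y_1,\dots,y_k$ consist of the columns of some $\Sigma^{-1/2}W_j$, together with either none or all of the columns of $\Sigma^{-1/2}(P+Z)U$. In the first case their volume is $\det(W_j^T\Sigma^{-1}W_j)^{1/2}$.

In the second case, project the additional columns onto $\Sigma^{1/2}E$, which is orthogonal to the columns of $\Sigma^{-1/2}W_j$. This shows that they multiply the volume by at least

$$\frac{\det(U^TPU+U^TZU)}{\det(U^T\Sigma U)^{1/2}}\ \ge\ \frac{\det(U^TPU)}{\det(U^T\Sigma U)^{1/2}}.$$

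The inequality holds because $\det(I+A)\ge1$ for skew-symmetric $A$. By the matrix determinant lemma, the logarithm of the right side is the bracket in (4).

Equality holds for all these $k$ simultaneously if $U^TZU=0$ and the columns of $(P+Z)U$ lie in $\Sigma E$. To arrange this, put

$$N=\Sigma U(U^T\Sigma U)^{-1}U^TPU-PU,\qquad Z=NU^+-(NU^+)^T.$$

Then $U^TN=0$ and $ZU=N$, as required. Telescoping the coefficients $\lambda_k-\lambda_{k+1}$ gives (4).

**(ii)** By Corollary 3 we may take $\gamma=\gamma_0$. Select two contracting coordinates with different rates, and apply Lemma 2 to them. On $\mathcal N_2\times\{I\}$, the function $B^\gamma$ is a positive multiple of the Busemann function of the first component, reparametrized to unit speed. So it suffices to treat $d=2$, with $\alpha=\lambda_1-\lambda_2>0$ and $\beta=\lambda_2>0$.

Formula (3) reads $B^\gamma((x,y),I)=\min_z\varphi(x,y,z)$, where

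$$\varphi=\tfrac\alpha2\log\big((1+x^2)^2+(xy-z)^2\big)+\beta\log(1+x^2+y^2+z^2).$$

The critical points in $z$ solve

$$\frac{\alpha(xy-z)}{(1+x^2)^2+(xy-z)^2}=\frac{2\beta z}{1+x^2+y^2+z^2}.\tag{11}$$

Let $\varphi_0$ and $\varphi_1$ be the minima of $\varphi$ over $z\le xy/2$ and over $z\ge xy/2$. Both are continuous in $(x,y)$. Uniformly for $y\ge x\ge1$,

$$\varphi_0=\alpha\log(xy)+2\beta\log y+O(1),\qquad\varphi_1=2\alpha\log x+2\beta\log(xy)+O(1).$$

Indeed, the lower bounds hold term by term, and the choices $z=0$ and $z=xy$ give the upper bounds. Hence $\varphi_0-\varphi_1=\alpha\log(y/x)-2\beta\log x+O(1)$. For large $x$, it follows that

$$y_*(x):=\sup\{y\ge x:\varphi_0\le\varphi_1\}\asymp x^{1+2\beta/\alpha}.\tag{12}$$

At $y=y_*(x)$ we have $\varphi_0=\varphi_1$, so there are global minimizers $z_0\le xy/2\le z_1$. At these points each term of $\varphi$ is within $O(1)$ of its lower bound. This gives $z_0=O(y)$ and $z_1=xy+O(x^2)$. Since $x=o(y)$, equation (11) improves the first estimate to $z_0=O(y/x)$. Now

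$$\partial_y\varphi=\frac{\alpha x(xy-z)}{(1+x^2)^2+(xy-z)^2}+\frac{2\beta y}{1+x^2+y^2+z^2}=\frac{2\beta(xz+y)}{1+x^2+y^2+z^2},$$

where the second equality uses (11). As $x\to\infty$, the first expression gives $y\,\partial_y\varphi\to\alpha+2\beta$ at $z_0$. The second gives $y\,\partial_y\varphi\to2\beta$ at $z_1$.

If $\min_z\varphi$ were differentiable at $(x,y_*(x))$, its $y$-derivative would equal $\partial_y\varphi$ at every minimizer. This is impossible for large $x$. ∎

#### B.1.4 Proof of Proposition 6

Let $K_0$ be the distance obtained by restricting the infimum defining $K$ to curves with $\Xi(\mu_t)=o$ for all $t$. In our normalization, the splitting theorem of Burger et al. (2025, Theorem 1.7) states that

$$K(\mu,\nu)^2=\inf_p\Big\{\int_0^1|\dot p_t|^2dt+K_0\big((A_0^{-1}(\cdot-m_0))_\#\mu,\ (A_1^{-1}(\cdot-m_1))_\#\nu\big)^2\Big\}.\tag{13}$$

Here $p_t=(m_t,\Sigma_t)$ ranges over absolutely continuous paths from $\Xi(\mu)$ to $\Xi(\nu)$, and $|\dot p_t|$ is measured by (1). The matrix $A_t$ solves $\dot A_t=\frac12\dot\Sigma_t\Sigma_t^{-1}A_t$ with $A_0A_0^T=\Sigma_0$. The choice of $A_0$ is immaterial, since $K_0$ is orthogonally invariant.

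The Benamou–Brenier formula gives $K_0\ge\mathrm W_2$. For independent centered vectors $Y,Y'$ with identity covariance, the laws of $\cos(\pi t/2)Y+\sin(\pi t/2)Y'$ form an admissible curve of action at most $\pi^2d/4$. Thus $K_0^2\le\pi^2d/4$, and

$$D(\Xi(\mu),\Xi(\nu))^2\le K(\mu,\nu)^2\le D(\Xi(\mu),\Xi(\nu))^2+\pi^2d/4.\tag{14}$$

Suppose $\gamma$ is a unit-speed ray. By (8), $A_t=R_t^{-T}$ solves the equation for $A$ along $\gamma$. Between two points of the curve (5), the $K_0$ term in (13) therefore vanishes along the corresponding segment of $\gamma$. With (14), this gives $K(\mu_s,\mu_t)=|t-s|$.

Conversely, let $(\mu_t)$ be a unit-speed ray, and put $\gamma(t)=\Xi(\mu_t)$. By (14), $\gamma$ is 1-Lipschitz. For $s\le t\le T$ with $T$ large,

$$0\le t-s-D(\gamma(s),\gamma(t))\le T-D(o,\gamma(T))\le T-\sqrt{T^2-\pi^2d/4}.$$

Letting $T\to\infty$ shows that $\gamma$ is a unit-speed ray.

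Now fix $T>0$, and take a minimizing sequence $p^n$ in (13) for $(\mu_0,\mu_T)$. Its energies tend to $T^2$ and its $K_0$ terms tend to $0$. Since $\gamma$ keeps minimizing beyond $T$, it is the only minimizing geodesic from $o$ to $\gamma(T)$. By compactness and lower semicontinuity, $p^n\to\gamma(T\,\cdot)$ uniformly and weakly in $H^1$.

The coefficients of the linear equations for $A^n$, started at $I$, then converge weakly in $L^2$. By Grönwall's lemma the $A^n$ are bounded in $H^1$. Passing to the limit in the integral equations gives $A_1^n\to R_T^{-T}$. As $K_0\ge\mathrm W_2$, we obtain $\mu_0=(R_T^T(\cdot-m_T))_\#\mu_T$, which is (5).

Finally, (14) gives $K(\nu,\mu_t)-D(\Xi(\nu),\gamma(t))\to0$. Hence $B^\mu=B^\gamma\circ\Xi$. ∎

### B.2 Proofs of Section 2

Let $H$ be the smallest $S$-invariant subspace containing $v$. The eigenvalues of $S|_H$ are simple, and they are exactly the active ones. By Lemma 1, $H\subset E$. If $\dim H\le1$, Lemma 2 shows that $\gamma_{v,S}$ is a line, because $\mathcal N_1$ is Hadamard.

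#### B.2.1 Proof of Proposition 1

**Sufficiency.** By Lemma 2 we may assume $H=\mathbb R^d$ with $d\ge2$. The two largest eigenvalues of $S$ then have nonpositive sum. By Ky Fan's principle, the compression of $S$ to any 2-plane has nonpositive trace.

Fix a skew-symmetric $Z$. We find the initial velocity of the geodesic of $X$ that goes from $(o,0)$ to $(o,Z)$ in unit time. Decompose $\mathbb R^d$ orthogonally into $\ker Z$ and 2-planes. Identify each plane with $\mathbb C$, so that $Z$ acts on it as multiplication by $iz$ with $z\ne0$. On that plane, put

$$w=\frac{iz}{2+iz},\qquad A=\operatorname{artanh}|w|\cdot\frac w{|w|},$$

and put $A=0$ on $\ker Z$. Note that $|w|<1$ and $\operatorname{Re}w=z^2/(4+z^2)>0$.

Apply (6) with the tangent vector $G_A$ whose blocks are $-A,\,0,\,A$. At time one we get $m=0$ and, on each plane, $M=(1+w)/(1-w)=1+iz$. So the endpoint is $(o,Z)$.

The inner product of $G_A$ with the initial velocity $G$ of $\tilde\gamma$ is $\mathrm{Tr}(SA)$. The symmetric part of $A$ is a positive multiple of the identity on each plane, so $\mathrm{Tr}(SA)\le0$. The exponential map of a Hadamard manifold does not decrease distances. Hence, for $t\ge0$,

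$$d_X\big(\tilde\gamma(t),(o,Z)\big)^2\ge|tG-G_A|^2\ge t^2|G|^2.$$

By (7), $D(o,\gamma(t))\ge t|G|$, so $\gamma$ is a ray.

**Necessity.** Suppose $S$ has eigenvalues $s>s'$ with $s+s'>0$, so that $s>|s'|$. We look for $v$ in the span of two corresponding eigenvectors. By Lemma 2 we may take $d=2$ and $S=\mathrm{diag}(s,s')$.

Choose $\ell\in(|s'|,s)$ close enough to $s$ that $\ell^2+ss'>0$. Set $\eta=(\ell^2-s'^2)^{1/2}$ and $v=(\varepsilon,\eta)$ with $\varepsilon\ne0$. Then $E=\mathbb R^2$.

Write $C_{ij}$ and $v_i$ for coordinates in the basis $(q_1,q_2)$. With $Z=2z(q_1q_2^T-q_2q_1^T)$, the two vectors in Corollary 2 are

$$\big(1+zC_{12}/\lambda_1,\ -zC_{11}/\lambda_1\big),\qquad\big(zC_{22}/\lambda_2,\ 1-zC_{12}/\lambda_2\big).$$

A Taylor expansion gives $\Psi_\lambda=hz^2+O(z^3)$, with

$$h=\frac{\lambda_1-\lambda_2}{2\lambda_1^2}\,C_{11}^2+\frac{C_{11}C_{22}}{\lambda_1}-\frac{\lambda_1+\lambda_2}{2\lambda_1\lambda_2}\,C_{12}^2.$$

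The $(1,1)$ and $(1,2)$ entries of (9) read

$$v_1^2=C_{11}(2\lambda_1-C_{11})-C_{12}^2,\qquad v_1v_2=(s+s')\,C_{12}.$$

Here $C_{12}\ne0$. Otherwise the $q_i$ would be eigenvectors of $S$ and $v_1v_2$ would vanish, contradicting $\varepsilon\eta\ne0$.

As $\varepsilon\to0$, we have $(\lambda_1,\lambda_2)\to(s,\ell)$, $v_2^2\to\eta^2$, $C_{22}\to\ell-s'$, and $C_{11},C_{12}\to0$. The two identities then give

$$\frac{C_{11}}{C_{12}^2}\to\frac{\eta^2+(s+s')^2}{2s\eta^2}.$$

Therefore

$$\frac h{C_{12}^2}\to\frac{\ell^2+s^2+2ss'}{2s^2(\ell+s')}-\frac{s+\ell}{2s\ell}=\frac{(\ell-s)(\ell^2+ss')}{2s^2\ell(\ell+s')}<0.$$

For small $\varepsilon\neq0$, the function $\Psi_\lambda$ takes negative values. By Corollary 2, $\gamma_{v,S}$ is not a ray. ∎

#### B.2.2 Proof of Corollary 1

Suppose first that $\|c\|\le1$. Solving the Lyapunov equation (10) on $E$ gives

$$\Lambda^{1/2}C^{-1}\Lambda^{1/2}=\tfrac12I+\int_0^\infty\Lambda^{1/2}e^{-t\Lambda}cc^Te^{-t\Lambda}\Lambda^{1/2}\,dt.$$

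The integral is positive semidefinite with trace $\|c\|^2/2$, so the right side is at most $I$. Thus $C\succeq\Lambda$, that is, $S\preceq0$ on $E$. Since $H\subset E$, Proposition 1 applies.

In general, the affine map $x\mapsto R_{t_0}^T(x-m_{t_0})$ sends $\gamma(t_0)$ to $o$. By Lemma 1, the vector $c$ of a geodesic from $o$ is the limit of its means. For the transformed geodesic this limit is $e^{-t_0\Lambda}c$, and it tends to $0$ as $t_0\to\infty$. ∎

#### B.2.3 Proof of Proposition 2

The stated condition means $\dim H\le1$, in which case $\gamma$ is a line. Otherwise, by Lemma 2, assume $H=\mathbb R^d$ with $d\ge2$, and normalize the speed.

Then $E=\mathbb R^d$ both for $\gamma$ and for its reversal $\gamma_{-v,-S}$. By Lemma 1, $\lambda_d>0$, $\Sigma_{-t}\to0$, and $m_{-t}$ converges as $t\to\infty$. Hence

$$P_t=\Sigma_{-t}+(m_{-t}-c)(m_{-t}-c)^T$$

converges to a matrix of rank at most one, and $\det P_t\to0$.

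The matrix $\Sigma_{-t}^{-1/2}$ has the same singular values as $R_{-t}=(I+S\Lambda^{-1}\tanh(t\Lambda))\cosh(t\Lambda)$. Its $k$-th exterior power therefore has norm $O(e^{(\lambda_1+\dots+\lambda_k)t})$. Take $Z=0$ in (3). Use the boundedness of $P_t$ for $k<d$, and keep its determinant for $k=d$. This gives

$$B^\gamma(\gamma(-t))\le t+\lambda_d\log\det P_t+O(1),$$

which is less than $t$ for large $t$. On a line we would have $B^\gamma(\gamma(-t))=t$. ∎

#### B.2.4 Proof of Proposition 3

Suppose the set is semialgebraic. By Lemma 2, intersecting it with a linear subspace shows that the same is true for $d=2$.

Take the setting of the proof of Proposition 5(ii), with $\beta/\alpha$ irrational. Let $b$ be the Busemann function on $X$ of the lift of $\gamma_0$. It is a linear combination of logarithms of rational functions of $(m,\Sigma,Z)$, so $\nabla b$ is rational. With a suitable sign for the coordinate $z$ of $Z$, its value at $\xi=((x,y),I,Z)$ is $\varphi(x,y,z)$.

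In a Hadamard manifold, the geodesic with initial velocity $-\nabla b(\xi)$ is asymptotic to the one defining $b$, and its Busemann function is $b-b(\xi)$ (Bridson and Haefliger, 1999, II.8). If $\partial_z\varphi=0$, this geodesic is horizontal. By $(*)$, its projection is then a ray exactly when $z$ minimizes $\varphi(x,y,\cdot)$ globally.

The initial velocity of the projection is a rational function of $(x,y,z)$, and translating the mean to $0$ does not change it. So the set of triples for which $z$ is a global minimizer is semialgebraic. By the Tarski–Seidenberg theorem, so is the function

$$y_*(x)=\sup\{y\ge x:\ \text{some global minimizer satisfies }z\le xy/2\}.$$

A positive semialgebraic function of one variable is asymptotic at infinity to a constant times a rational power (Bochnak et al., 1998). This contradicts (12). ∎

### B.3 Proof of Proposition 7

The pseudo-distance axioms follow from those of $\mathrm W_2$ and Minkowski's inequality. The upper bounds hold because every $B\in\mathcal B$ is 1-Lipschitz.

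For the lower bound, put $\Delta=\sup_{B\in\mathcal B}|B(p)-B(q)|$. By affine invariance, take $p=o$ and $q=(m,\Sigma)$ with $\Sigma=\mathrm{diag}(e^{2r_k})$.

Let $r^\pm$ be the positive and negative parts of the vector $r$. When $r^\pm\ne0$, formula (4) with $v=0$ and $S=\mathrm{diag}(r^\pm)/\|r^\pm\|$ gives $|B(p)-B(q)|=\|r^\pm\|$. Hence $\|r\|\le\sqrt2\,\Delta$.

Next write $m=\|m\|\theta$ with $\theta\in S^{d-1}$, and put $\tau=(\theta^T\Sigma\theta)^{1/2}$. Let $h$ be the distance in $\mathcal N_1$ between $(0,1)$ and $(\|m\|,\tau^2)$. A hyperbolic geodesic through these points has a finite endpoint $a$, and then $h=|B_{\theta,a}(p)-B_{\theta,a}(q)|\le\Delta$. Consider the path

$$o\ \to\ \big(m,\,I+(\tau^2-1)\theta\theta^T\big)\ \to\ (m,I)\ \to\ q.$$

Its three legs have lengths $h$, $|\log\tau|\le h$, and $\|r\|$. So $D(p,q)\le(2+\sqrt2)\Delta$.

Finally, two distinct Gaussians have distinct marginals along almost every $\theta$. For such $\theta$, their values of $e^{B_{\theta,a}}$ are distinct quadratic polynomials in $a$. Thus, for almost every $(\theta,a)$, the function $B_{\theta,a}$ is injective on the countable set of components of $\mathbb P$ and $\mathbb Q$. If $\mathrm{SB}(\mathbb P,\mathbb Q)=0$, one such function also satisfies $B_\#\mathbb P=B_\#\mathbb Q$, and therefore $\mathbb P=\mathbb Q$. The claim for $\mathrm{MB}$ follows from $\mathrm{SB}\le\mathrm{MB}$. ∎
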